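# Sharp Rates for Sampling with Adaptive Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engquist, Ren and Yang proved that a class of Langevin-type dynamics with state-dependent variance converges exponentially fast to the Gibbs distribution on the $d$-dimensional torus. Their rate is exponentially small at low temperature $\varepsilon$, even for the derivative-free member of the class. We replace it by a bound of optimal order, valid for every potential and every weight. The bound controls the $\chi^2$ divergence, the Kullback–Leibler (KL) divergence, and the relative density from an arbitrary start. For the derivative-free dynamics with several nondegenerate global minimizers, the true rate has order $\varepsilon$, $\varepsilon/\log(1/\varepsilon)$ and $\varepsilon^{d/2}$ for $d=1$, $d=2$ and $d\ge3$, and we find the leading constant of the spectral gap. We then give an explicit dynamics in the same class, with the same mean variance, whose rate is at least of order $\varepsilon$ for every real-analytic potential in every dimension. No choice of variance does better on a multimodal target, and analyticity cannot be weakened to smoothness.

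## 1 Introduction

A sampler for a multimodal distribution has to cross regions of small probability. The overdamped Langevin dynamics does so only after a time that is exponential in the inverse temperature. One remedy is to increase the noise where the potential is high, and to correct the drift so that the target stays invariant.

This work determines how much can be gained in that way. Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $F\in C^2(\mathbb T^d)$ have minimum $0$ and maximum $F_{\max}$. The target is
$$\pi_\varepsilon(x)=Z_\varepsilon^{-1}e^{-F(x)/\varepsilon},\qquad Z_\varepsilon=\int_{\mathbb T^d}e^{-F/\varepsilon}\,dx .$$
For a positive weight $f\in C^2(\mathbb T^d)$, the law of the diffusion
$$dX_t=(\varepsilon\nabla f-f\nabla F)(X_t)\,dt+\sqrt{2\varepsilon f(X_t)}\,dB_t$$
solves
$$\partial_t\rho=\nabla\cdot\big(f\rho\,(\nabla F+\varepsilon\nabla\log\rho)\big).\tag{1.1}$$
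The weight $f\equiv1$ gives the Langevin dynamics. The weight $f_{\rm df}=1/\pi_\varepsilon$ cancels the drift and gives the derivative-free dynamics. Both are *adaptive*, meaning that $f=g\circ F$ for some function $g$.

Put
$$m=\min f\pi_\varepsilon,\qquad M=\max\pi_\varepsilon\ge1 .$$
The main theorem of Engquist, Ren and Yang [8] gives exponential decay of the $\chi^2$ and KL divergences along (1.1). In our notation their rates are constant multiples of
$$\varepsilon\,\frac mM\,e^{-F_{\max}/\varepsilon},\tag{1.2}$$
and the KL bound has an extra factor linear in $t$. Their later work on hybrid dynamics [9] bounds the rate through the log-Sobolev constant of $\pi_\varepsilon$, which is also exponentially small for a multiwell potential.

Weights that are negative powers of the target go back to Roberts and Stramer [16]. Bertazzi and Vasdekis [3] treat them as time changes and prove qualitative ergodicity results. Lelièvre, Pavliotis, Robin, Santet and Stoltz [13] maximize the spectral gap over diffusion matrices, and find that $f_{\rm df}$ is optimal in a one-dimensional homogenized limit. On $\mathbb R^d$, Cui, Tong and Zahm [7] identify the best matrix as a Stein kernel, obtained from a Monge–Ampère equation. Polynomial gap bounds are also known for other samplers, such as tempering chains on double wells [17].

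Our first contribution is the sharp form of the theorem of [8]. Define
$$\Psi_1(M)=1,\qquad\Psi_2(M)=1+\log M,\qquad\Psi_d(M)=M^{1-2/d}\quad(d\ge3).$$
Theorem 3.1 replaces (1.2) by $\varepsilon m/\Psi_d(M)$, removes the factor linear in $t$, and adds uniform convergence from every initial law. Theorem 3.2 gives the exact low-temperature asymptotics of the derivative-free spectral gap. Proposition 3.3 shows that no adaptive weight with the same mean variance has a better worst-case order than $f_{\rm df}$.

Our second contribution is that the loss $\Psi_d(M)$ can nevertheless be avoided for each fixed analytic potential. Theorem 4.2 gives explicit adaptive weights with rate at least $c\varepsilon$, the order for the heat equation $\partial_t\rho=\varepsilon\Delta\rho$. There is no logarithmic loss, and the set of minimizers may be singular. When the minimizers are nondegenerate, one such weight is
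$$f\propto e^{F/\varepsilon}\,(F+\varepsilon)^{-(d-1)/2}.\tag{1.3}$$
The main step is a trace inequality that is uniform in the temperature (Lemma 4.1).

Section 2 reduces convergence to a Sobolev inequality. Section 3 treats general weights and the derivative-free dynamics. Section 4 constructs the optimal weights and compares the rates, and Section 5 concludes. The appendix recalls the resolution theorem that we use.

## 2 Adaptive Diffusion and Sobolev Inequalities

Constants $c_d,C_d$ depend only on $d$. Constants $c,C$, and those implicit in $\asymp$, may also depend on $F$ and on fixed exponents, but never on $\varepsilon$. We write $\bar u=\int u\,dx$.

The ratio $\rho_t/\pi_\varepsilon$ evolves by the symmetric Markov semigroup $P_t$ on $L^2(\pi_\varepsilon)$ whose Dirichlet form and spectral gap are
$$\mathcal E_f(u)=\varepsilon\int f|\nabla u|^2\,d\pi_\varepsilon,\qquad\lambda(f)=\inf_u\frac{\mathcal E_f(u)}{\operatorname{Var}_{\pi_\varepsilon}(u)} .$$
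Let $\Lambda(f)$ be the supremum of all $\Lambda>0$ such that, for every initial probability measure $\rho_0$,
$$\begin{aligned}
\chi^2(\rho_t\|\pi_\varepsilon)&\le e^{-2\Lambda t}\chi^2(\rho_0\|\pi_\varepsilon),&&t\ge0,\\
\mathrm{KL}(\rho_t\|\pi_\varepsilon)&\le e^{-2\Lambda t}\,\mathrm{KL}(\rho_0\|\pi_\varepsilon),&&t\ge0,\\
\|\rho_t/\pi_\varepsilon-1\|_\infty&\le4e^{1-\Lambda t},&&t\ge1/\Lambda .
\end{aligned}\tag{2.1}$$
Perturbing $\pi_\varepsilon$ by a small multiple of an eigenfunction shows that each of these three estimates forces $\Lambda\le\lambda(f)$. We will bound $\Lambda(f)$ from below and $\lambda(f)$ from above.

To compare weights we need a time scale. We call $f$ *normalized* if
$$\int f\,d\pi_\varepsilon=1 .\tag{2.2}$$
This fixes the mean variance at equilibrium, as in [7, 13]. Both $f\equiv1$ and $f_{\rm df}$ are normalized.

These two weights also satisfy the condition $\int f^{-1}dx=1$ used in [8], but that condition does not limit the rate of a general weight. Indeed, take $f\ge\eta$, equal to $1/\eta$ outside a slab of width $\eta$ and to $\eta$ on half of the slab. Then $\int f^{-1}dx\asymp1$. The Poincaré inequality outside the slab, together with a translation by $\eta$ across it, gives $\int|u-\bar u|^2dx\le C_d\,\eta\int f|\nabla u|^2dx$. Hence $\lambda(f)\to\infty$ as $\eta\to0$, for fixed $F$ and $\varepsilon$.

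Under (2.2) the rate is limited. If two sets $E_1,E_2$ are at distance $\ell$, the test function $\operatorname{dist}(\cdot,E_1)$ gives
$$\lambda(f)\le\frac{\varepsilon}{\ell^2\,\pi_\varepsilon(E_1)\,\pi_\varepsilon(E_2)}\qquad\text{for every normalized }f.\tag{2.3}$$

All our lower bounds use the following classical implication (see [2, Chapter 6]). We include the proof to keep track of the constant.

**Lemma 2.1.** *Suppose that $q>2$ and $\inf_{b\in\mathbb R}\|u-b\|_{L^q(\pi_\varepsilon)}^2\le A\,\mathcal E_f(u)$ for all $u\in C^1(\mathbb T^d)$. Then $\Lambda(f)\ge(q-2)/(4qA)$.*

*Proof.* Norms are taken with respect to $\pi_\varepsilon$, and $\Pi u=\int u\,d\pi_\varepsilon$. Put $\nu=q/(q-2)>1$, $A'=4A$ and $\Lambda=1/(\nu A')$. For $v=u-\Pi u$ the hypothesis gives $\|v\|_q^2\le A'\mathcal E_f(u)$, and this extends to $H^1$ by density. Thus $\lambda(f)\ge1/A'$, which proves the $\chi^2$ estimate.

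Rothaus' lemma [2, Lemma 5.1.4] states that $\operatorname{Ent}(u^2)\le\operatorname{Ent}(v^2)+2\|v\|_2^2$. By Jensen's inequality,
$$\operatorname{Ent}(v^2)\le\nu\|v\|_2^2\log\frac{\|v\|_q^2}{\|v\|_2^2}\le\nu\big(\|v\|_q^2-\|v\|_2^2\big).$$
Therefore $\operatorname{Ent}(u^2)\le2\nu A'\mathcal E_f(u)$. Since $\frac d{dt}\mathrm{KL}(\rho_t\|\pi_\varepsilon)=-4\mathcal E_f(\sqrt{\rho_t/\pi_\varepsilon})$, the KL estimate follows.

Hölder's inequality gives $\|v\|_2^{2+2/\nu}\le\|v\|_q^2\|v\|_1^{2/\nu}$. If $\Pi v=0$ and $\|v\|_1\le1$, then $y(t)=\|P_tv\|_2^2$ satisfies $y'\le-(2/A')y^{1+1/\nu}$, so $y(t)\le(\nu A'/2t)^\nu$. At $t_0=1/(2\Lambda)$ this gives $\|P_{t_0}-\Pi\|_{1\to2}\le2$. By duality the same bound holds from $L^2$ to $L^\infty$. Using the spectral gap for the remaining time, we get
$$\|P_t-\Pi\|_{1\to\infty}\le4e^{-(t-2t_0)/A'}\le4e^{1-\Lambda t},\qquad t\ge2t_0 .$$
The kernel of $P_t$ is continuous, so this bound holds pointwise and applies to every initial measure. ∎

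## 3 Exponential Convergence without the Barrier

### 3.1 Convergence for a general weight

**Theorem 3.1.** *For every potential $F$, every weight $f$ and every $\varepsilon>0$,*
$$\Lambda(f)\ge c_d\,\frac{\varepsilon\,m}{\Psi_d(M)} .\tag{3.1}$$

*Proof.* We have $\mathcal E_f(u)\ge\varepsilon m\|\nabla u\|_{L^2(dx)}^2$. By Lemma 2.1 it suffices to find $q=q(d)>2$ such that
$$\|u-\bar u\|_{L^q(\pi_\varepsilon)}^2\le C_d\Psi_d(M)\,\|\nabla u\|_{L^2(dx)}^2 .\tag{3.2}$$
For any $p\ge q$, the left side is at most $M^{2/p}\|u-\bar u\|_{L^p(dx)}^2$. If $d\ge3$, take $p=q=2d/(d-2)$ and apply the Sobolev inequality. If $d=1$, take $q=4$ and $p=\infty$.

If $d=2$, take $q=4$ and $p=4+\log M$, and put $r=2p/(p-2)$. The Hausdorff–Young and Hölder inequalities give
$$\|u-\bar u\|_{L^p(dx)}\le\Big(\sum_{n\in\mathbb Z^2\setminus\{0\}}|n|^{-r}\Big)^{1/r}\|\nabla u\|_{L^2(dx)}\le C_2\sqrt p\,\|\nabla u\|_{L^2(dx)},$$
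because the sum is $O(1/(r-2))=O(p)$. Since $M^{2/p}\le e^2$, (3.2) follows. ∎

For the derivative-free dynamics, $m=1$. If $\nabla^2F\preceq\beta I$, integration near a minimizer gives $M=1/Z_\varepsilon\le C_d(1+\beta/\varepsilon)^{d/2}$. Its rate is therefore polynomial in $\varepsilon$ for every $C^2$ potential.

### 3.2 The derivative-free dynamics at low temperature

Suppose that $F$ has exactly $N$ global minimizers $x_1,\dots,x_N$, with positive definite Hessians $H_i$. Nothing is assumed about its other critical points. Let $\gamma_i$ be the density of $\mathcal N(0,H_i^{-1})$, and let $\mu_i\propto(\det H_i)^{-1/2}$ with $\sum_i\mu_i=1$.

Let $G$ be the mean-zero Green function of $-\Delta$ on $\mathbb T^d$, and let $\Gamma$ be the usual fundamental solution of $-\Delta$ on $\mathbb R^d$. Set
$$\big(L_\varepsilon,\;K_{ij}(z)\big)=\begin{cases}\big(1,\;G(x_i-x_j)\big),&d=1,\\ \big(1+\log(1/\varepsilon),\;\delta_{ij}/(4\pi)\big),&d=2,\\ \big(\varepsilon^{1-d/2},\;\delta_{ij}\Gamma(z)\big),&d\ge3.\end{cases}$$
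Finally, define
$$\Theta=\sup\sum_{i,j}\mu_i\mu_j\iint K_{ij}(z-z')\,\varphi_i(z)\varphi_j(z')\,d\gamma_i(z)\,d\gamma_j(z'),$$
where the supremum is over $(\varphi_i)$ with $\sum_i\mu_i\int\varphi_i\,d\gamma_i=0$ and $\sum_i\mu_i\int\varphi_i^2\,d\gamma_i=1$.

**Theorem 3.2.** *Let $0<\varepsilon\le1$. If $N\ge2$, then $0<\Theta<\infty$ and*
$$\Lambda(f_{\rm df})\asymp\lambda(f_{\rm df})\asymp\frac{\varepsilon}{L_\varepsilon},\qquad\lim_{\varepsilon\to0}\frac{L_\varepsilon}{\varepsilon}\,\lambda(f_{\rm df})=\frac1\Theta .$$
*If $N=1$, then $\Lambda(f_{\rm df})\asymp\lambda(f_{\rm df})\asymp\varepsilon^{d/2}$.*

*Proof.* Laplace's method gives $Z_\varepsilon\sim(2\pi\varepsilon)^{d/2}\sum_i(\det H_i)^{-1/2}$. Hence $\Psi_d(M)\asymp L_\varepsilon$.

First let $N\ge2$. By Theorem 3.1 it suffices to prove the limit and the claim on $\Theta$. Put $\psi_\varepsilon=\sqrt{\pi_\varepsilon}$. The variance of $u$ is the supremum of $(\int u\psi_\varepsilon\xi\,dx)^2$ over unit vectors $\xi\perp\psi_\varepsilon$ in $L^2(dx)$. If $\bar\zeta=0$, the supremum of $(\int u\zeta\,dx)^2/\int|\nabla u|^2dx$ over $u$ equals $\int\zeta\,(G*\zeta)\,dx$. Exchanging the suprema gives
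$$\frac{\varepsilon}{\lambda(f_{\rm df})}=\big\|(I-\psi_\varepsilon\otimes\psi_\varepsilon)\,T_\varepsilon\,(I-\psi_\varepsilon\otimes\psi_\varepsilon)\big\|,\tag{3.3}$$
where $T_\varepsilon\ge0$ has kernel $\psi_\varepsilon(x)G(x-y)\psi_\varepsilon(y)$.

Fix small balls $B(x_i,r_0)$ with disjoint closures. Outside them $\psi_\varepsilon$ is exponentially small, and everywhere $\psi_\varepsilon\le C\varepsilon^{-d/4}$. Convolution with $G$ is bounded on $L^2(dx)$. Setting $\psi_\varepsilon=0$ outside the balls therefore changes (3.3) by $o(1)$.

The substitutions $x=x_i+\sqrt\varepsilon z$ embed the $L^2$ space of the balls isometrically in $\bigoplus_iL^2(\mathbb R^d)$. The $i$th component $\psi_{\varepsilon,i}$ of the image of $\psi_\varepsilon$ converges locally uniformly to $\sqrt{\mu_i\gamma_i}$ and has a uniform Gaussian bound. Thus, for some $c>0$,
$$\big|\psi_{\varepsilon,i}(z)-\sqrt{\mu_i\gamma_i(z)}\big|\le o(1)\,e^{-c|z|^2}.$$
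Moreover, uniformly for $0<|z|\le2r_0/\sqrt\varepsilon$,
$$\big|L_\varepsilon^{-1}G(x_i-x_j+\sqrt\varepsilon z)-K_{ij}(z)\big|\le o(1)\,\big(1+|\Gamma(z)|\big).$$
For $d=1$ this holds because $G$ is Lipschitz and $\Gamma(z)=-|z|/2$. For $d\ge2$ it follows from the scaling of $\Gamma$, since $G-\Gamma$ is bounded near $0$ and $G$ is bounded away from $0$.

By Schur's test, the kernel $e^{-c|z|^2}(1+|\Gamma(z-z')|)e^{-c|z'|^2}$ defines a bounded operator. So the operator in (3.3), divided by $L_\varepsilon$, converges in norm to a bounded nonnegative operator. Writing $\xi_i=\sqrt{\mu_i\gamma_i}\,\varphi_i$ shows that the norm of the limit is $\Theta$.

For $d\ge3$ we have $\Theta>0$ because $\Gamma$ is strictly positive definite. For $d\le2$, take $\varphi_1,\varphi_2$ constant and the other $\varphi_i$ zero. This gives a positive value; when $d=1$ we use $G(0)-G(\ell)=\ell(1-\ell)/2$ for $0\le\ell\le1$.

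Now let $N=1$. Identify $\mathbb T^d$ with $[-\frac12,\frac12]^d$ and $x_1$ with $0$, so that $F\asymp|x|^2$. With $q=2+2/d$, we claim that
$$\inf_b\|u-b\|_{L^q(\pi_\varepsilon)}^2\le CD,\qquad D:=\varepsilon^{1-d/2}\int(1+F/\varepsilon)^{-d/2-1}|\nabla u|^2dx .\tag{3.4}$$
Put $U(z)=u(\sqrt\varepsilon z)$. For $1\le r\le\varepsilon^{-1/2}$, let $U_r$ be its mean on $\Omega_r=[-r/2,r/2]^d$. Then $\|\nabla U\|_{L^2(\Omega_r)}^2\le Cr^{d+2}D$. The Sobolev–Poincaré inequality gives
$$|U_1-U_r|\le\|U-U_r\|_{L^q(\Omega_r)}\le Cr\|\nabla U\|_{L^2(\Omega_r)},$$
so $\|U-U_1\|_{L^q(\Omega_r)}\le Cr^{d+2}D^{1/2}$. In the variable $z$, the density of $\pi_\varepsilon$ is at most $Ce^{-c|z|^2}$. Summing over dyadic shells proves (3.4).

Since $D\le\varepsilon^{-d/2}\mathcal E_{f_{\rm df}}(u)$, Lemma 2.1 gives $\Lambda(f_{\rm df})\ge c\varepsilon^{d/2}$. Conversely, $u=(1-4|x|/\sqrt\varepsilon)_+$ has variance at least $c$ and energy at most $C\varepsilon^{d/2}$. ∎

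For two minimizers at distance $\ell$, the theorem gives
$$\lambda(f_{\rm df})\sim\frac{\varepsilon}{\mu_1\mu_2\,\ell(1-\ell)}\quad(d=1),\qquad\lambda(f_{\rm df})\sim\frac{2\pi\,\varepsilon}{\mu_1\mu_2\log(1/\varepsilon)}\quad(d=2).$$

### 3.3 Optimality in the worst case

**Proposition 3.3.** *For every $\varepsilon>0$ and $M\ge C_d$ there is a smooth $F$ with $\max\pi_\varepsilon=M$ such that every normalized adaptive weight satisfies $\lambda(f)\le C_d\,\varepsilon/\Psi_d(M)$.*

*Proof.* Let $x_+=0$, $x_-=(\frac12,0,\dots,0)$ and $\varrho(x)=\operatorname{dist}(x,\{x_+,x_-\})$. Suppose that $F$ is a function of $\varrho$ and that, for some $0<2r\le R\le1/8$,
$$F\text{ is constant on }\{r\le\varrho\le R\},\qquad\pi_\varepsilon(\varrho\le r)\ge\tfrac12 .\tag{3.5}$$
If $f$ is adaptive, then $f\pi_\varepsilon$ is constant on these annuli. By (2.2), that constant is at most $C_dR^{-d}$.

Let $u$ equal $1$ on $B(x_+,r)$, vanish outside $B(x_+,R)$, and be harmonic in between. Its variance is at least $1/16$. The radial formula for $u$ gives $\int|\nabla u|^2dx\le C_dR^{d-2}/\Psi_d((R/r)^d)$. Hence (3.5) implies
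$$\lambda(f)\le\frac{C_d\,\varepsilon}{R^2\,\Psi_d((R/r)^d)} .\tag{3.6}$$

Let $\omega(|z|)$ be a smooth probability density supported in the unit ball of $\mathbb R^d$, and put $\pi_\varepsilon=\frac12+\frac14r^{-d}\omega(\varrho/r)$. Choose $r$ so that $\max\pi_\varepsilon=M$; then $r^{-d}$ is comparable to $M$. The potential $F=-\varepsilon\log(\pi_\varepsilon/M)$ satisfies (3.5) with $R=1/8$, and (3.6) gives the claim. ∎

Applied to multiples of $f_{\rm df}$, the proposition shows that the dependence of (3.1) on $\varepsilon$, $m$ and $M$ cannot be improved.

## 4 Optimal Adaptive Weights

Throughout this section $0<\varepsilon\le1$.

### 4.1 Analytic potentials

We make the following assumption.

**(A)** Each zero of $F$ has a neighborhood with $C^1$ coordinates in which $F\asymp P$, where $P$ is real analytic and does not vanish identically near that point.

It holds for every nonconstant real-analytic $F$, and for every $C^2$ potential with nondegenerate global minimizers.

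Under (A), resolution of singularities provides finitely many $C^1$ maps $\phi_\alpha:[0,1]^d\to\mathbb T^d$; see the appendix. Each is injective on the open cube, their images cover $\mathbb T^d$ up to a null set, and
$$F\circ\phi_\alpha(y)\asymp\prod_iy_i^{k_i},\qquad|\det D\phi_\alpha(y)|\asymp\prod_iy_i^{h_i-1}.\tag{4.1}$$
The integers $k_i\ge0$ and $h_i\ge1$ depend on $\alpha$. Fix such a family and put
$$\kappa=\min_{\alpha,\,i:\,k_i>0}\frac{h_i}{k_i},\qquad\delta=\frac1{\max_\alpha\sum_ik_i}.$$
Then $0<\delta\le\kappa$. The number $\kappa$ is the real log canonical threshold, which is known to govern the size of $Z_\varepsilon$ [18].

Near a nondegenerate minimizer $x_j$ one can use the maps $y\mapsto x_j+r_0y_1(1,y_2,\dots,y_d)$ and their signed permutations. If all minimizers are nondegenerate, this gives $\kappa=d/2$ and $\delta=1/2$.

**Lemma 4.1.** *Assume (A) and let $0<\tau\le2$. Then $Z_\tau\le C_\sigma\tau^\sigma$ for $0\le\sigma<\kappa$. Moreover, every nonnegative $v\in C^1(\mathbb T^d)$ satisfies*
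$$\int v\,d\pi_\tau\le C\int v\,dx+C\int(F+\tau)^{\delta-\kappa}\,|\nabla v|\,dx,\tag{4.2}$$
*with $C$ independent of $\tau$.*

*Proof.* For $n\in\mathbb N_0^d$ let $Q_n=\prod_i[2^{-n_i-1},2^{-n_i}]$, and let $\langle\cdot\rangle_n$ denote the average over $Q_n$. Inequalities between multi-indices are coordinatewise. By (4.1), every measurable $\Phi\ge0$ satisfies
$$\int\Phi\,dx\asymp\sum_\alpha\sum_n2^{-h\cdot n}\langle\Phi\circ\phi_\alpha\rangle_n .\tag{4.3}$$
There is also $b\ge1$ such that $b^{-1}2^{-k\cdot n}\le F\circ\phi_\alpha\le b\,2^{-k\cdot n}$ on $Q_n$.

We first estimate the partition function. For $t>0$ define the bounded nondecreasing functions
$$S_\alpha(t)=\sum_n2^{-h\cdot n}\exp(-2^{-k\cdot n}/t),\qquad S=\sum_\alpha S_\alpha .$$
Shifting the index gives, for $l\in\mathbb N_0^d$,
$$\sum_{n\ge l}2^{-h\cdot n}\exp(-2^{-k\cdot n}/t)=2^{-h\cdot l}\,S_\alpha(2^{k\cdot l}t).\tag{4.4}$$
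Since $e^{-1/z}\le C_\sigma z^\sigma$ for $\sigma\ge0$, summing a geometric series gives
$$S_\alpha(t)\le C_\sigma t^\sigma\qquad\text{if }h_i>\sigma k_i\text{ for all }i.\tag{4.5}$$

Call $\alpha$ critical if $h_i=\kappa k_i$ for some $i$. At least one $\alpha$ is critical. For such $\alpha$, (4.4) with $l=je_i$ gives $S_\alpha(2^{jk_i}t)\le2^{jk_i\kappa}S_\alpha(t)$. By monotonicity, $S_\alpha(Rt)\le CR^\kappa S_\alpha(t)$ for all $R\ge1$. Taking $t=\tau$ and $R=2/\tau$ shows that $S(\tau)\ge c\tau^\kappa$.

For noncritical $\alpha$, (4.5) now gives $S_\alpha(R\tau)\le C(R\tau)^\kappa\le CR^\kappa S(\tau)$. In addition, $S(R\tau)\le C\le C\tau^{-\kappa}S(\tau)$. Altogether,
$$S(R\tau)\le C\min(R,1/\tau)^\kappa\,S(\tau),\qquad R\ge1,\quad0<\tau\le2 .\tag{4.6}$$
By (4.3) we have $cS(\tau/b)\le Z_\tau\le CS(b\tau)$, so (4.6) gives $Z_\tau\asymp S(\tau)$. The first assertion follows from (4.5).

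For (4.2), fix $\alpha$ and put
$$V_n=\langle v\circ\phi_\alpha\rangle_n,\qquad D_n=\langle|\nabla(v\circ\phi_\alpha)|\rangle_n .$$
Given $n\ne0$, choose $i$ with $n_i=|n|_\infty$ and let $n'=n-e_i$. Doubling the $i$th coordinate maps $Q_n$ onto $Q_{n'}$. Integrating the $i$th partial derivative along this displacement and averaging, we obtain
$$V_n\le V_{n'}+2^{-n_i}(D_n+D_{n'})\le V_{n'}+2^{-|n|_\infty}D_n+2^{-|n'|_\infty}D_{n'} .$$
Repeat this step, always lowering a largest index, until $0$ is reached. No multi-index is visited twice, so
$$V_n\le V_0+2\sum_{l\le n}2^{-|l|_\infty}D_l .$$
Insert this in (4.3) with $\Phi=ve^{-F/\tau}$, exchange the sums, and use (4.4). This gives
$$\int ve^{-F/\tau}dx\le C\sum_\alpha\Big(S_\alpha(b\tau)V_0+\sum_l2^{-h\cdot l}\,S_\alpha(2^{k\cdot l}b\tau)\,2^{-|l|_\infty}D_l\Big).$$

On $Q_l$, estimate (4.6) and the inequality $\delta\,k\cdot l\le|l|_\infty$ give
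$$\frac{S_\alpha(2^{k\cdot l}b\tau)}{Z_\tau}\le C(F\circ\phi_\alpha+\tau)^{-\kappa},\qquad2^{-|l|_\infty}\le C(F\circ\phi_\alpha)^\delta .$$
We also have $S_\alpha(b\tau)\le CZ_\tau$, $V_0\le C\int v\,dx$ and $|\nabla(v\circ\phi_\alpha)|\le C|\nabla v|\circ\phi_\alpha$. Dividing by $Z_\tau$ and applying (4.3) once more proves (4.2). ∎

We now define two normalized adaptive weights. The first is
$$f_s=\frac{(F+\varepsilon)^{-s}}{\pi_\varepsilon\int(F+\varepsilon)^{-s}dx},\qquad s\ge0,\quad\kappa-2\delta<s<\kappa .\tag{4.7}$$
For nondegenerate minimizers the range is $s\ge0$, $d/2-1<s<d/2$, which includes (1.3).

The second has no exponent to choose. Let $\tau_j=2^j\varepsilon$, and let $J\ge0$ be the first index with $\tau_J\ge1$. Let $w_0,\dots,w_J$ be probabilities proportional to $(1+\min(j,J-j))^{-2}$; the normalizing sum is less than $4$. Put
$$f_*=\frac{a_*}{\pi_\varepsilon},\qquad a_*=\frac12+\frac12\sum_{j=0}^Jw_j\,\pi_{\tau_j}.\tag{4.8}$$

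Both kinds of density have been used in sampling before. Power laws in the energy appear in Tsallis sampling [1], and related transformations in landscape modification [5], where the log-Sobolev constant of the modified measure is estimated. Mixtures over temperatures appear in integrated tempering [19]. Here these densities enter only the Dirichlet form, and the measure in the inequality is $\pi_\varepsilon$ itself.

**Theorem 4.2.** *Assume (A).*

1. *For every $s$ as in (4.7) and all $0<\varepsilon\le1$, we have $\Lambda(f_s)\ge c\varepsilon$ and $\Lambda(f_*)\ge c\varepsilon$.*
2. *If two fixed sets at positive distance have $\pi_\varepsilon$-masses bounded below uniformly in $\varepsilon$, then*
$$\Lambda(f_s)\asymp\Lambda(f_*)\asymp\sup_{f\text{ normalized}}\lambda(f)\asymp\varepsilon .$$
3. *If $F$ has a unique global minimizer and it is nondegenerate, then $\Lambda(f_*)\asymp\sup_{f\text{ normalized}}\lambda(f)\asymp1$.*

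*Proof.* Write $W=F+\varepsilon$, so that $\varepsilon\le W\le1+F_{\max}$. Given $x$, let $j\ge0$ be the first index with $\tau_j\ge\min(W(x),1)$. Then
$$\tau_j\asymp W(x),\qquad a_*(x)\ge c\,w_j/Z_{\tau_j}.\tag{4.9}$$
We have $w_j\ge\frac14(1+\log_2(2/\tau_j))^{-2}$. The bound on $Z_\tau$ in Lemma 4.1, used with an exponent slightly larger than $\sigma$, therefore gives
$$W^{-\sigma}\le C_\sigma\,a_*\qquad\text{for }0\le\sigma<\kappa .\tag{4.10}$$

We claim that there is $q>2$, independent of $\varepsilon$, such that
$$\|u-\bar u\|_{L^q(\pi_\varepsilon)}^2\le C\int W^{-s}|\nabla u|^2dx,\qquad u\in C^1(\mathbb T^d).\tag{4.11}$$
We may assume that $\bar u=0$ and that the integral on the right equals $1$. Since $W^{-s}\ge c$, the ordinary Sobolev inequality gives $\|u\|_{L^p(dx)}\le C$ for $p=2+2/d$.

Because $s>\kappa-2\delta$, we can fix $0<\sigma<\sigma'<\kappa$ with $s+\sigma\ge2(\kappa-\delta)$. For $\varepsilon\le\tau\le2$ we then have
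$$(F+\tau)^{\delta-\kappa}\le W^{\delta-\kappa}\le CW^{-s/2}W^{-\sigma/2}.$$
Apply (4.2) to $v=|u|^q$ with $2\le q\le p$. By the Cauchy–Schwarz inequality,
$$\int|u|^q\,d\pi_\tau\le C+C\Big(\int W^{-\sigma}|u|^{2q-2}dx\Big)^{1/2},\qquad\varepsilon\le\tau\le2 .\tag{4.12}$$

We use (4.12) twice. First take $q=2$ and $\tau=\tau_j$, and average over $j$ with the probabilities $w_j$. By (4.10), the finite number $Y=\int u^2a_*\,dx$ satisfies $Y\le C+CY^{1/2}$. Hence $Y\le C$, and (4.10) gives $\int W^{-\sigma'}u^2dx\le C$.

Next put $\theta=\sigma/\sigma'\in(0,1)$, and define $q$ by $2q-2=2\theta+p(1-\theta)$. Then $2<q<p$, and Hölder's inequality gives
$$\int W^{-\sigma}|u|^{2q-2}dx\le\Big(\int W^{-\sigma'}u^2dx\Big)^\theta\Big(\int|u|^pdx\Big)^{1-\theta}\le C .$$
Now (4.12) with $\tau=\varepsilon$ proves (4.11).

By (4.10), $\int W^{-s}dx\le C$. Thus both $f_s\pi_\varepsilon$ and $f_*\pi_\varepsilon$ are at least $cW^{-s}$. For either weight, (4.11) is the hypothesis of Lemma 2.1 with $A=C/\varepsilon$. This proves the first assertion, and the second follows from (2.3).

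In the third case $Z_\tau\asymp\tau^{d/2}$. In (4.9) we have $2^j\asymp1+F(x)/\varepsilon$ and $w_j\ge\frac14(1+j)^{-2}$. Therefore
$$a_*\ge c\,\varepsilon^{-d/2}(1+F/\varepsilon)^{-d/2-1}.$$
The quantity $D$ in (3.4) is then at most $C\mathcal E_{f_*}(u)$, so $\Lambda(f_*)\ge c$. For the upper bound, apply (2.3) to two balls within distance $\sqrt\varepsilon$ of the minimizer, with radii and separation of order $\sqrt\varepsilon$. ∎

### 4.2 Smooth potentials

Without (A), adaptive weights may fail to reach the order $\varepsilon$. A weight that depends on $\pi_\varepsilon$ nonlocally always reaches it. The inequality behind the latter fact is of Meyers–Ziemer type; see [15, 4] for such inequalities with general measures.

**Proposition 4.3.**

1. *For $d\ge2$ there is $F\in C^\infty(\mathbb T^d)$, with exactly two global minimizers, such that the supremum of $\lambda(f)$ over normalized adaptive weights is $o(\varepsilon)$ as $\varepsilon\to0$.*
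2. *For every $F$ and $\varepsilon$, let $I(x)=\int\operatorname{dist}(x,y)^{1-d}\,d\pi_\varepsilon(y)$. The normalized weight $f\propto I/\pi_\varepsilon$ satisfies $\Lambda(f)\ge c_d\,\varepsilon$.*

*Proof.* For the first part, let $\varrho$ be as in Proposition 3.3. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Put $r_0=1/8$. Since $\Psi_d$ is unbounded, we can choose $r_{n+1}\le r_n/4$ with $\Psi_d\big((r_n/(2r_{n+1}))^d\big)\ge r_n^{-3}$. Define
$$F=\sum_{n\ge0}r_n^n\,\chi(\varrho/r_n).$$
The $n$th term has $C^l$ norm at most $C_lr_n^{n-l}$, so $F$ is smooth. It vanishes only at $x_\pm$, and it is constant on $\{r_{n+1}\le\varrho\le r_n/2\}$.

For fixed $n$ and all small $\varepsilon$, condition (3.5) holds with $r=r_{n+1}$ and $R=r_n/2$. By (3.6), every normalized adaptive weight then has $\lambda(f)\le C_d\,r_n\varepsilon$. Since $r_n\to0$, the first part follows.

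For the second part, note that $I\ge c_d$ and $\int I\,dx\le C_d$. Put $D=\int I|\nabla u|^2dx$, so that $D\le C_d\,\mathcal E_f(u)/\varepsilon$. The potential estimate [10, Lemma 7.16], applied on the unit cube centered at $x$, gives
$$|u(x)-\bar u|\le C_d\int\frac{|\nabla u(y)|}{\operatorname{dist}(x,y)^{d-1}}\,dy\le C_d\sum_rT_r(x),\qquad T_r(x)=r^{1-d}\int_{B(x,r)}|\nabla u|\,dy,$$
where $r$ runs over $2^{-l}\sqrt d$, $l\ge0$.

We have $T_r(x)^2\le C_dr^{2-d}\int_{B(x,r)}|\nabla u|^2dy$ and $\pi_\varepsilon(B(y,r))\le r^{d-1}I(y)$. Hence
$$\|T_r\|_\infty^2\le C_d\,r^{2-d}D,\qquad\|T_r\|_{L^2(\pi_\varepsilon)}^2\le C_d\,rD .$$
For $q=2+2/d$, interpolation gives $\|T_r\|_{L^q(\pi_\varepsilon)}\le C_d\,r^{1/(d+1)}D^{1/2}$. These norms are summable over $r$, and Lemma 2.1 applies. ∎

### 4.3 Convergence comparisons

1. The table lists the orders of the rates, as $\varepsilon\to0$, for a potential with $N\ge2$ nondegenerate global minimizers. The last three rows are two-sided estimates.

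   | | $d=1$ | $d=2$ | $d\ge3$ |
   |---|---|---|---|
   | Bound of [8] for $f_{\rm df}$ | $\varepsilon^{3/2}e^{-F_{\max}/\varepsilon}$ | $\varepsilon^{2}e^{-F_{\max}/\varepsilon}$ | $\varepsilon^{1+d/2}e^{-F_{\max}/\varepsilon}$ |
   | True rate of $f_{\rm df}$ | $\varepsilon$ | $\varepsilon/\log(1/\varepsilon)$ | $\varepsilon^{d/2}$ |
   | Weights (1.3) and (4.8) | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ |
   | Best normalized weight | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ |

   For such potentials, the derivative-free dynamics has the optimal order exactly when $d=1$.

2. The exponential factor in (1.2) can already be removed by the perturbation argument of Holley and Stroock [12]. That argument gives the order $\varepsilon m/M$ for the two divergences. Theorem 3.1 gains the further factor $M/\Psi_d(M)$, and Proposition 3.3 shows that nothing more can be gained in general.

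3. Since $f_*\ge\frac12f_{\rm df}$, Theorem 3.1 gives $\Lambda(f_*)\ge c_d\,\varepsilon/\Psi_d(M)$ for every potential. The single formula (4.8) thus has the best worst-case order among normalized adaptive weights. For each potential with nondegenerate global minimizers, it also has the best order among all normalized weights.

## 5 Concluding remarks

The rate of the derivative-free dynamics is polynomial in the temperature. For nondegenerate modes its leading term is set by their masses, widths and positions, and the barriers play no role. For $d\ge2$ the remaining slowdown comes from the small capacity of narrow modes. A power-law correction to the variance removes it for all analytic potentials.

These results concern the continuous-time dynamics under the normalization (2.2), and do not bound the cost of a discretization. The constants in Theorem 4.2 depend on $F$ and $d$ and are not explicit. The optimal weights also need more information than $f_{\rm df}$. In general their drift involves $\nabla F$; moreover, (4.7) uses the minimum value of $F$, and (4.8) uses the partition functions $Z_{\tau_j}$.

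## Appendix A. Resolution of Singularities

We use Hironaka's theorem [11] in the following form; see [18, Theorem 2.3].

**Theorem A.1.** *Let $P$ be a nonconstant real-analytic function near $0\in\mathbb R^d$ with $P(0)=0$. There are an open set $U\ni0$, a real-analytic $d$-manifold $\widetilde U$ and a proper analytic map $\phi:\widetilde U\to U$ with the following properties.*

1. *The map $\phi$ is an analytic isomorphism from $\{P\circ\phi\ne0\}$ onto $U\cap\{P\ne0\}$.*
2. *Every point of $\widetilde U$ is the origin of local coordinates $y$ in which*
$$P\circ\phi=b_1(y)\prod_iy_i^{k_i},\qquad\det D\phi=b_2(y)\prod_iy_i^{h_i-1},$$
*where $k_i\ge0$ and $h_i\ge1$ are integers and $b_1,b_2$ are nonvanishing analytic functions.*

To obtain (4.1), apply the theorem at a zero of $F$, in the coordinates given by (A). By properness, the preimage of a compact neighborhood of that zero is covered by finitely many closed coordinate cubes centered as in the second property. Split each cube into its $2^d$ orthants and rescale these to $[0,1]^d$.

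The resulting maps are injective on the open cube, because $P\circ\phi\ne0$ there. They cover the neighborhood except possibly for the null set $\{P=0\}$. Composing with the $C^1$ change of coordinates preserves (4.1).

Finitely many such neighborhoods cover the zero set of $F$. The rest of the torus is covered by finitely many small cubes on which $F\asymp1$. For these we use affine maps, with all $k_i=0$ and $h_i=1$.
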